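# A Short Convergence Proof for Federated Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

FedOPO learns a policy from logged data held by $N$ clients, using one loop of actor and critic updates with periodic averaging. The main theorem of Shen, Lu, Cui and Chen (2023) states that after $K$ iterations its average squared policy gradient is $\mathcal O(1/\sqrt{NK})$, up to statistical, approximation and regularization errors. We give a short, self-contained proof of this theorem. The proof uses one potential function, a Moreau envelope that contains the critic's error. Within a step, this potential compares the critic with a fixed target, so no separate tracking analysis is needed. The global convergence theorem for softmax policies follows in a few lines.

## 1 Introduction

In federated offline reinforcement learning, several clients hold logged transitions from one environment. They want to learn a common policy without collecting or pooling data. Shen et al. (2023) proposed FedOPO for this task. Its critic estimates a value function and a density ratio by gradient descent-ascent, and its actor follows the resulting estimate of the policy gradient.

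The analysis has two difficulties. The critic's target moves whenever the policy does, and the critic's objective is only linear in the value function. The original proof tracks the target through its derivatives and through spectral estimates for the critic's matrix. It then compares the empirical, constrained population and unconstrained population saddle points.

This paper avoids those steps. We let the potential function choose a nearby reference policy, and we hold that policy fixed for one step. The change in the potential is then bounded by expanding two quadratics.

### 1.1 Related works

The relevant work falls into three groups.

**Single-loop actor-critic methods.** The closest work is Shen et al. (2023), whose algorithm and theorems we study. Their tracking argument follows Chen et al. (2021); see also Shen and Chen (2022). Huang et al. (2024) dispense with smoothness of the target when the inner updates are strongly monotone, which the FedOPO critic is not. We handle local updates by the usual averaged-iterate argument (Stich, 2019; Yu et al., 2019).

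**Envelopes and primal-dual dynamics.** Using a Moreau envelope as a potential, and reusing its minimizer after a step, is the method of Davis and Drusvyatskiy (2018). Lin et al. (2020) applied it to nonconvex-concave minimax problems. Our modification is to put the critic's error inside the minimization. For one refinement we borrow the quadratic Lyapunov function with a cross term of Qu and Li (2019); see also Dirren et al. (2024).

**Density-ratio correction.** The critic's objective comes from Nachum et al. (2019). Their identity between its derivative and the policy gradient underlies the cancellation in our Lemma 4. Huang and Jiang (2022) analyze related methods after adding a regularizer that makes the objective strongly convex in the value function.

### 1.2 Main contributions

**C1) One descent inequality.** We prove Theorem 1 of Shen et al. (2023) for the unchanged algorithm and every admissible projection radius. The proof uses no derivative of the saddle point, no spectral analysis and no convergence theorem for the critic.

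**C2) A direct bias bound.** We substitute the best linear approximation of the true critic into the empirical linear system. This one substitution bounds the statistical and approximation errors together.

**C3) A refinement.** If the projection radii leave a positive margin, the same proof improves the statistical term from $\tilde{\mathcal O}((NM)^{-1/2})$ to $\tilde{\mathcal O}((NM)^{-1})$, where $M$ is the sample size per client.

## 2 Preliminaries

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, kernel $\mathcal P$, rewards $r\in[0,1]$, discount $\gamma\in[0,1)$ and initial law $\rho$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has score $\psi_\theta=\nabla\log\pi_\theta$, action-value function $Q_\theta$ and visitation measure $d_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t)$.

Write $f(s,\pi_\theta)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}f(s,a)$ and $P_\theta f(s,a)=\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}f(s',\pi_\theta)$. Separating the term $t=0$ gives the flow identity
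$$\mathbb E_{d_\theta}f=(1-\gamma)\mathbb E_{s_0\sim\rho}f(s_0,\pi_\theta)+\gamma\,\mathbb E_{d_\theta}P_\theta f.\tag{1}$$

The return is $J(\theta)=\mathbb E_{d_\theta}r$. Given priors $\eta_p,\pi_p$ and $\tau\ge0$, the objective is $J_\tau=J+\tau R$, where $R(\theta)=-\mathbb E_{s\sim\eta_p}D_{KL}(\pi_p(\cdot|s)\,\|\,\pi_\theta(\cdot|s))$ is taken to be finite. Thus $J_\tau\le1$. The policy gradient theorem (Sutton et al., 2000) gives
$$\nabla J_\tau(\theta)=\mathbb E_{d_\theta}[Q_\theta\psi_\theta]+\tau\nabla R(\theta),\qquad \nabla R(\theta)=\mathbb E_{\eta_p\otimes\pi_p}\psi_\theta.\tag{2}$$

## 3 The FedOPO Algorithm

We recall the data model and the algorithm of Shen et al. (2023).

### 3.1 Logged data and critic objective

Client $n$ holds $M$ transitions $(s,a,s')\sim d_D^n\otimes\mathcal P$ and $M$ initial states $s_0\sim\rho$, all independent. Let $\hat{\mathbb E}^n$ be its empirical average, and let $\hat{\mathbb E}=\frac1N\sum_n\hat{\mathbb E}^n$. Let $\bar{\mathbb E}$ be the population counterpart, under which $(s,a)\sim\bar d_D=\frac1N\sum_nd_D^n$. The norm of $L^2(\bar d_D)$ is $\|\cdot\|_D$.

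**Assumption 1.** *For every $\theta$, the density ratio $\mu_\theta^*=d_\theta/\bar d_D$ exists and is at most $C_d$.*

Fix $\lambda>0$. The critic estimates $\mu_\theta^*$ and the bounded solution of
$$(1-\gamma P_\theta)v_\theta^*=r-\lambda\mu_\theta^*.\tag{3}$$
Since $(1-\gamma P_\theta)Q_\theta=r$, we have $|v_\theta^*-Q_\theta|\le\lambda C_d/(1-\gamma)$.

For features $\phi$ and weights $\omega=(\omega_v,\omega_\mu)$, put $v_\omega=\phi^\top\omega_v$ and $\mu_\omega=\phi^\top\omega_\mu$. The critic's objective at client $n$ is
$$\hat F^n(\theta,\omega)=\hat{\mathbb E}^n\Big[(1-\gamma)v_\omega(s_0,\pi_\theta)+\big(r+\gamma v_\omega(s',\pi_\theta)-v_\omega\big)\mu_\omega-\tfrac\lambda2\mu_\omega^2\Big],\tag{4}$$
where omitted arguments are $(s,a)$. The mean critic and actor directions are
$$g^n=(\nabla_{\omega_v}\hat F^n,\,-\nabla_{\omega_\mu}\hat F^n),\qquad p^n=\hat{\mathbb E}^n[\mu_\omega v_\omega\psi_\theta]+\tau\nabla R(\theta).\tag{5}$$
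Their averages over clients are $g$ and $p$. Replacing $\hat{\mathbb E}$ by $\bar{\mathbb E}$ gives $\bar g$ and $\bar p$.

### 3.2 Update rules

Let $\Pi$ be the Euclidean projection onto $\Omega=\{\|\omega_v\|\le R_v,\ \|\omega_\mu\|\le R_\mu\}$. All clients start from a common point $(\theta_1,\omega_1)\in\mathbb R^d\times\Omega$. Iteration $k$ has three parts.

**Local critic update.** Each client samples a logged transition, a logged initial state, and actions at $s'$ and $s_0$ from its current policy. It subtracts from its critic $\beta$ times the resulting unbiased estimate of $g^n$.

**Local actor update.** Each client independently samples a logged pair $(s,a)$ and a pair $(s_p,a_p)\sim\eta_p\otimes\pi_p$. Using its updated critic, it adds $\alpha[(\mu_\omega v_\omega\psi_\theta)(s,a)+\tau\psi_\theta(s_p,a_p)]$ to its actor.

**Periodic averaging.** Every $I$ iterations, the server averages the parameters, applies $\Pi$ to the critic and broadcasts the result.

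Clients sample independently. We write $(\bar\theta_k,\bar\omega_k)$ for the average of their parameters at the start of iteration $k$.

## 4 Theoretical Results

We state the local result for general policies and then the global result for softmax policies. The proofs are in the supplementary material.

### 4.1 General local convergence result

**Matrix-vector form.** Define
$$\begin{gathered}A_\theta=\hat{\mathbb E}[(\gamma\phi(s',\pi_\theta)-\phi)\phi^\top],\qquad b_\theta=(1-\gamma)\hat{\mathbb E}\,\phi(s_0,\pi_\theta),\\ \Sigma=\hat{\mathbb E}[\phi\phi^\top],\qquad h=\hat{\mathbb E}[r\phi].\end{gathered}\tag{6}$$
Then
$$g(\theta,\omega)=G_\theta\omega+\begin{bmatrix}b_\theta\\-h\end{bmatrix},\qquad G_\theta=\begin{bmatrix}0&A_\theta\\-A_\theta^\top&\lambda\Sigma\end{bmatrix}.\tag{7}$$

**Assumption 2.** *We have $\|\phi\|\le1$. The eigenvalues of $\Sigma$ are at least $\eta>0$, and the singular values of every $A_\theta$ are at least $\sigma>0$.*

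Hence $g(\theta,\cdot)$ has a unique zero $\hat\omega_\theta$. As in Shen et al. (2023), the radii are any positive constants for which every $\hat\omega_\theta$ lies in $\Omega$. These are conditions on the data, and all conclusions refer to data sets that satisfy them.

**Assumption 3.** *For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is bounded by $C_\psi>0$ and is $L_\psi$-Lipschitz.*

**Error terms.** The regularization error is $\epsilon_\lambda=(\lambda C_\psi C_d/(1-\gamma))^2$. For the approximation error, fix a constant $R_0\ge\max_\Omega\|\omega\|$ and set
$$\mathcal E_\theta(\omega)=\|\mu_\omega-\mu_\theta^*\|_D+\|(1-\gamma P_\theta)(v_\omega-v_\theta^*)\|_D,\qquad \epsilon_0=\sup_\theta\min_{\|\omega\|\le R_0}\mathcal E_\theta(\omega)^2.\tag{8}$$

The error $\epsilon_{\rm app}$ of Shen et al. (2023) is a sum of three nonnegative terms. The term in their (80) is at least $\sup_\theta\min_\Omega\|\mu_\omega-\mu^*_\theta\|_D^2$. The term in their (84a) is at least $\sup_\theta\min_\Omega\bar{\mathbb E}|(1-\gamma P_\theta)(v_\omega-v_\theta^*)|$. This last integrand is bounded and $\Omega$ is a product, so $\epsilon_0=\mathcal O(\epsilon_{\rm app})$.

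**Potential function.** For $e=(e_v,e_\mu)$ and a constant $\kappa\in[0,\frac14]$, let
$$W_u(e)=\tfrac12\|e\|^2-\kappa\,e_v^\top A_ue_\mu.\tag{9}$$
Since $\|A_u\|\le2$, this is a convex quadratic form with $0\le W_u(e)\le\|e\|^2$. The original theorem needs only $\kappa=0$. With $c=\beta/\alpha$ and a constant $\ell$, our potential is
$$\mathcal L(\theta,\omega)=\min_{u\in\mathbb R^d}\Big\{-J_\tau(u)+\frac\ell2\|u-\theta\|^2+\frac\ell c\,W_u(\omega-\hat\omega_u)\Big\}.\tag{10}$$
The critic's target depends on $u$, so it stays in place when $\theta$ moves and $u$ is held fixed.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $I^4N^3=\mathcal O(K)$. Let $\alpha=\sqrt{N/K}$ and $\beta=c\alpha$, where $c$ is any sufficiently large constant, independent of $N,M,K,I,\delta$. For large enough $K$, the following hold with probability at least $1-\delta$ over the data.*

*(a) For all admissible radii,*
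$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla J_\tau(\bar\theta_k)\|^2\le\mathcal O\Big(\frac1{\sqrt{NK}}\Big)+\tilde{\mathcal O}\Big(\sqrt{\frac{\log(3/\delta)}{NM}}\Big)+\mathcal O(\epsilon_0)+65\,\epsilon_\lambda.\tag{11}$$

*(b) If every $\hat\omega_\theta$ is at distance at least a constant $m>0$ from the boundary of $\Omega$, then*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla J_\tau(\bar\theta_k)\|^2\le\mathcal O\Big(\frac1{\sqrt{NK}}\Big)+32B^2.\tag{12}$$
*Here $B=\sup_{\|\theta-\theta_1\|\le K}\|p(\theta,\hat\omega_\theta)-\nabla J_\tau(\theta)\|$ is the bias of an exactly solved empirical critic, and $B^2\le\tilde{\mathcal O}\big(\frac{\log(3/\delta)}{NM}\big)+\mathcal O(\epsilon_0)+2\epsilon_\lambda$.*

Since $\epsilon_0=\mathcal O(\epsilon_{\rm app})$, part (a) gives Theorem 1 of Shen et al. (2023). As in their proof, $c$ and the hidden constants depend on the problem constants, including $\lambda$.

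**Remark 1 (logarithmic factors).** Under Assumptions 1–3 alone, $\tilde{\mathcal O}$ hides a power of $\log(3KNM)$. The original proof also uses finite pseudo-dimension of certain function classes, in its Lemmas 11 and 12. Under that condition our bounds hold without the logarithmic factor (Lemma 5).

**Remark 2 (the two parts).** We have $\langle e,G_\theta e\rangle=\lambda e_\mu^\top\Sigma e_\mu$, which vanishes when $e_\mu=0$. The quadratic form in (121) of Shen et al. (2023) vanishes on the same vectors, so the positive lower bound asserted there does not hold. Part (a) uses no contraction of $e_v$. It incurs a term $\mathcal O(1/c)$, which the choice of $c$ makes at most $\epsilon_\lambda$. Part (b) incurs no such term. By (7), its margin condition holds whenever $R_\mu>1/\sigma$ and $R_v>(1+\lambda/\sigma)/\sigma$.

### 4.2 Global convergence result

Now let $\mathcal S$ and $\mathcal A$ be finite, $\pi_\theta(a|s)\propto\exp\theta_{s,a}$ and $\tau>0$, with uniform priors. Let $\pi^*$ be an optimal policy, with return $J^*$.

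**Assumption 4.** *For every $\theta$, both $v_\theta^*$ and $\mu_\theta^*$ are linear in $\phi$.*

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold. Take $\lambda=\tau^{3/2}$ and the other parameters as in Theorem 1. For large enough $K$, with probability at least $1-\delta$,*
$$J^*-\frac1K\sum_{k=1}^K\mathbb EJ(\bar\theta_k)=\mathcal O\Big(\frac1{\sqrt{NK}}\Big)+\mathcal O\Big(\sqrt{\frac{\log(3/\delta)}{NM}}\Big)+\mathcal O(\epsilon_\tau),\tag{13}$$
*where $\epsilon_\tau=\tau C_d^2/(1-\gamma)^2+\tau\|d_{\pi^*}/\rho\|_\infty$. The constant in the last term depends only on $|\mathcal S|$, $|\mathcal A|$ and $\gamma$.*

This is Theorem 2 of Shen et al. (2023), with the value of $\lambda$ used in their proof.

## 5 Conclusions

The convergence guarantees for FedOPO follow from one descent inequality for a Moreau envelope. Placing the critic's error inside the envelope removes the need to track a moving saddle point. The flow identity controls the value-function error, which the critic's objective does not directly damp.

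---

# Supplementary Material

## A Preliminary

### A.1 Definitions

The letter $C$ denotes a constant that may change from line to line. It depends only on $\gamma,\lambda,\tau,R_0$, the constants in Assumptions 1–3 and, in case (b), $m$. It never depends on $\ell,c,N,M,K,I$ or $\delta$.

The data enter $g$ and $p$ only through the array
$$Z_\theta=\big(A_\theta,\ b_\theta,\ \Sigma,\ h,\ \hat{\mathbb E}[\psi_\theta\otimes\phi\otimes\phi]\big).$$
Let $\bar Z_\theta$ be its population counterpart. With the Euclidean norm on arrays, define
$$\Theta=\{\theta:\|\theta-\theta_1\|\le K\},\qquad\Delta=\sup_{\theta\in\Theta}\|Z_\theta-\bar Z_\theta\|.\tag{14}$$
Then $\Delta\le C$. For $\theta\in\Theta$ and $\|\omega\|\le C$, both $g-\bar g$ and $p-\bar p$ have norm at most $C\Delta$.

The data are fixed until Section C.2. We write $\mathbb E_k$ for expectation given the history before iteration $k$.

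### A.2 Lipschitz continuity

**Lemma 1.** *The maps $Z_\theta$, $\bar Z_\theta$, $\nabla J_\tau(\theta)$ and $\hat\omega_\theta$ are bounded by $C$ and $C$-Lipschitz. So are $g^n$ and $p^n$ on $\{\|\omega\|\le C\}$, and so is $\nabla_\theta f(s,\pi_\theta)$ for any fixed $f$ with $|f|\le C$. Also $\|G_\theta^{-1}\|\le C$.*

*Proof.* Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, we have $\|\pi_\theta(\cdot|s)-\pi_u(\cdot|s)\|_1\le C_\psi\|\theta-u\|$ and $\nabla_\theta f(s,\pi_\theta)=(f\psi_\theta)(s,\pi_\theta)$. With Assumption 3, this proves the claims for $Z$, $\bar Z$, $g^n$, $p^n$ and $f$. It also shows that $\nabla R$ is bounded and Lipschitz.

Next,
$$\nabla J(\theta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi_\theta}\Big[r(s_t,a_t)\sum_{i\le t}\psi_\theta(s_i,a_i)\Big].$$
The law of the trajectory up to time $t$ is $(t+1)C_\psi$-Lipschitz in $L^1$. Hence the $t$-th expectation has norm and Lipschitz constant at most $C(t+1)^2$, which is summable against $\gamma^t$.

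Finally, $G_\theta e=(y,z)$ gives $e_\mu=A_\theta^{-1}y$ and $e_v=A_\theta^{-\top}(\lambda\Sigma e_\mu-z)$, so $\|G_\theta^{-1}\|\le C$. Since $\hat\omega_u\in\Omega$ and $g(u,\hat\omega_u)=0$,
$$\|\hat\omega_u-\hat\omega_\theta\|\le C\|g(\theta,\hat\omega_u)-g(u,\hat\omega_u)\|\le C\|u-\theta\|.\qquad\square$$

## B Proof of Theorem 1

### B.1 Main proof

The proof uses three estimates, established in Sections B.2, B.3 and C.1.

**Lemma 2 (bias).** *For every $\theta\in\Theta$ we have $\mathcal E_\theta(\hat\omega_\theta)\le C(\Delta+\sqrt{\epsilon_0})$. Moreover, $B^2\le C(\Delta^2+\epsilon_0)+2\epsilon_\lambda$.*

Let $\tilde p_k$ and $\tilde g_k$ be the client averages of the sampled directions. Then $\bar\theta_{k+1}=\bar\theta_k+\alpha\tilde p_k$, and $\bar\omega_{k+1}$ is $\bar\omega_k-\beta\tilde g_k$ or its projection.

**Lemma 3 (averaging).** *If $\alpha\le\beta\le1/I$, then $\bar\omega_k$, $\tilde p_k$ and $\tilde g_k$ are bounded by $C$. The conditional mean of $(\tilde p_k,\tilde g_k)$ is within $CI\beta$ of $(p,g)(\bar\theta_k,\bar\omega_k)$, and its total conditional variance is at most $C/N$.*

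**Lemma 4 (critic).** *In case (a), set $\kappa=\nu=0$ and $\chi=\Delta+\epsilon_0$. In case (b), set $\chi=0$ and take suitable constants $\kappa\in(0,\frac14]$ and $\nu>0$. Let $\theta,u\in\Theta$, $x=u-\theta$ and $e=\omega-\hat\omega_u$. For every $\omega$,*
$$W_u(\Pi\omega-\hat\omega_u)\le W_u(e).\tag{15}$$
*If $\|x\|,\|\omega\|\le C$, then also*
$$\langle x,\,p(\theta,\omega)-p(u,\hat\omega_u)\rangle+\langle\nabla W_u(e),\,g(\theta,\omega)\rangle\ge\nu\|e\|^2-C\|x\|^2-C\chi.\tag{16}$$

*Proof of Theorem 1.* We will choose $c\ge\ell\ge1$, with $\ell$ at least the Lipschitz constant of $\nabla J_\tau$. The hypothesis on $I$ gives
$$I^2\alpha^2=\sqrt{I^4N^3/K}\,\big/\sqrt{NK}=\mathcal O(1/\sqrt{NK}).\tag{17}$$
So for large $K$ we have $\beta\le\min\{1/I,1/c\}$, and Lemma 3 applies.

Fix $k\le K$, and write $(\theta,\omega)=(\bar\theta_k,\bar\omega_k)$ and $\mathcal L_k=\mathcal L(\theta,\omega)$. The function minimized in (10) is continuous and coercive, so it has a minimizer $u$. Put
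$$x=u-\theta,\qquad e=\omega-\hat\omega_u,\qquad q=p(u,\hat\omega_u).$$
Note that $\|e\|\le C$.

**Optimality of $u$.** By Lemma 1, moving $u$ a distance $t$ changes $W_u(\omega-\hat\omega_u)$ by at most $C\|e\|t+Ct^2$. Moving it in the direction $\nabla J_\tau(u)-\ell x$ and letting $t\to0$ therefore gives
$$\|\nabla J_\tau(u)-\ell x\|\le C(\ell/c)\|e\|.$$
In particular $\|x\|\le C$. Since $\|\theta-\theta_1\|\le C\alpha K$ and $\alpha\to0$, both $\theta$ and $u$ lie in $\Theta$ for large $K$. The definition of $B$ and the choice of $\ell$ now give
$$\|q-\ell x\|^2\le2B^2+C\frac\ell c\|e\|^2,\qquad\|\nabla J_\tau(\theta)\|^2\le8\ell^2\|x\|^2+C\frac\ell c\|e\|^2.\tag{18}$$

**One step.** Use the same $u$ as a candidate in (10) at iteration $k+1$. By (15) and $\beta=c\alpha$,
$$\begin{aligned}\mathcal L_k-\mathcal L_{k+1}&\ge\frac\ell2\big(\|x\|^2-\|x-\alpha\tilde p_k\|^2\big)+\frac\ell c\big(W_u(e)-W_u(e-\beta\tilde g_k)\big)\\&\ge\ell\alpha\Big[\langle x,\tilde p_k\rangle+\langle\nabla W_u(e),\tilde g_k\rangle-\beta\big(\|\tilde p_k\|^2+\|\tilde g_k\|^2\big)\Big].\end{aligned}\tag{19}$$
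Lemma 3 and (16) give
$$\mathbb E_k\big[\langle x,\tilde p_k\rangle+\langle\nabla W_u(e),\tilde g_k\rangle\big]\ge\langle x,q\rangle+\nu\|e\|^2-C\|x\|^2-C\chi-CI\beta(\|x\|+\|e\|).$$
Since $(p,g)(u,\hat\omega_u)=(q,0)$, Lemmas 1 and 3 give
$$\mathbb E_k\big[\|\tilde p_k\|^2+\|\tilde g_k\|^2\big]\le C\big(\|q\|^2+\|x\|^2+\|e\|^2+I^2\beta^2+1/N\big).$$
Insert both bounds into (19). Then use $\beta\le1/c$, the first bound in (18), and
$$2\ell\langle x,q\rangle=\ell^2\|x\|^2+\|q\|^2-\|q-\ell x\|^2,\qquad I\beta(\|x\|+\|e\|)\le\frac{\|x\|^2+\|e\|^2}c+cI^2\beta^2.$$
With $\xi=\chi+cI^2\beta^2+\beta/N$, the result is
$$\frac{\mathcal L_k-\mathbb E_k\mathcal L_{k+1}}\alpha\ge\Big(\frac{\ell^2}2-C\ell\Big)\|x\|^2+\Big(\frac12-\frac{C\ell}c\Big)\|q\|^2+\ell\Big(\nu-\frac Cc\Big)\|e\|^2-B^2-C\ell\xi.$$

**Choice of constants.** For the $C$ in the last display, fix $\ell\ge4C$ and require $c\ge2C\ell$. The second bound in (18) then yields
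$$\frac1{32}\|\nabla J_\tau(\bar\theta_k)\|^2\le\frac{\mathcal L_k-\mathbb E_k\mathcal L_{k+1}}\alpha+B^2+C\ell\xi+\ell\Big(\frac Cc-\nu\Big)\|e\|^2.\tag{20}$$
In case (a), the last term is at most $C\ell/c$, which is at most $\epsilon_\lambda/32$ for large $c$. In case (b), it is nonpositive for large $c$. Replace it by these bounds, so that $u$ no longer appears.

**Summation.** We have $\mathcal L\ge-1$, and taking $u=\theta_1$ shows $\mathcal L_1\le C-J_\tau(\theta_1)$. Take expectations in (20) and average over $k$. By (17) and $1/(\alpha K)=\alpha/N=1/\sqrt{NK}$,
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla J_\tau(\bar\theta_k)\|^2\le\mathcal O\Big(\frac1{\sqrt{NK}}\Big)+32B^2+\begin{cases}C\ell(\Delta+\epsilon_0)+\epsilon_\lambda&\text{in case (a),}\\0&\text{in case (b).}\end{cases}$$
Lemma 2, the inequality $\Delta^2\le C\Delta$ and the bound on $\Delta$ in Lemma 5 below complete the proof. $\square$

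### B.2 Bounding the gradient bias

*Proof of Lemma 2.* By (1) and (3), the population critic direction is
$$\bar g(\theta,\omega)=\begin{bmatrix}\bar{\mathbb E}\big[(\mu_\omega-\mu_\theta^*)(\gamma P_\theta\phi-\phi)\big]\\[2pt]\bar{\mathbb E}\big[\big((1-\gamma P_\theta)(v_\omega-v_\theta^*)+\lambda(\mu_\omega-\mu_\theta^*)\big)\phi\big]\end{bmatrix}.$$
Thus $\|\bar g(\theta,\omega)\|\le C\mathcal E_\theta(\omega)$. If $\omega^\circ$ attains the minimum in (8), then
$$\|\omega^\circ-\hat\omega_\theta\|=\|G_\theta^{-1}g(\theta,\omega^\circ)\|\le C(\Delta+\sqrt{\epsilon_0}).$$
Since $\mathcal E_\theta$ is $3$-Lipschitz, the first claim follows.

For the second claim we use a discounted form of the contraction argument of Tsitsiklis and Van Roy (1997). For bounded $f$, Jensen's inequality and (1) applied to $f^2$ give $\gamma\|P_\theta f\|^2_{L^2(d_\theta)}\le\|f\|^2_{L^2(d_\theta)}$. Therefore
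$$(1-\sqrt\gamma)\|f\|_{L^2(d_\theta)}\le\|(1-\gamma P_\theta)f\|_{L^2(d_\theta)}\le\sqrt{C_d}\,\|(1-\gamma P_\theta)f\|_D.\tag{21}$$
By (2),
$$\bar p(\theta,\omega)-\nabla J_\tau(\theta)=\bar{\mathbb E}[(\mu_\omega-\mu_\theta^*)v_\omega\psi_\theta]+\mathbb E_{d_\theta}[(v_\omega-v_\theta^*)\psi_\theta]+\mathbb E_{d_\theta}[(v_\theta^*-Q_\theta)\psi_\theta].$$
Take $\omega=\hat\omega_\theta$. The first two terms have norm at most $C\mathcal E_\theta(\hat\omega_\theta)$, using (21) for the second. The third has norm at most $\sqrt{\epsilon_\lambda}$. Replacing $\bar p$ by $p$ costs $C\Delta$. Hence $B\le C(\Delta+\sqrt{\epsilon_0})+\sqrt{\epsilon_\lambda}$, and squaring proves the claim. $\square$

### B.3 Bounding the consensus error

*Proof of Lemma 3.* Each communication round starts from a common point whose critic lies in $\Omega$. A sampled critic direction at $\omega$ has norm at most $C(1+\|\omega\|)$. So every local critic in the round satisfies
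$$1+\|\omega\|\le(1+C\beta)^I(1+R_0)\le C.$$
All sampled directions are therefore bounded by $C$. It follows that all local parameters in the round, and their averages, lie within $CI\beta$ of one another.

The critic direction of client $n$ has conditional mean $g^n$ at its local parameters. Given also its updated critic, its actor direction has conditional mean $p^n$ at its local actor and that critic. By Lemma 1, these two vectors are within $CI\beta$ of $g^n(\bar\theta_k,\bar\omega_k)$ and $p^n(\bar\theta_k,\bar\omega_k)$. Averaging gives the claim about the mean. The variance bound holds because the $N$ pairs of directions are bounded and conditionally independent. $\square$

## C Analysis of critic

### C.1 Proof of Lemma 4

**Case (a).** Here $W_u(e)=\frac12\|e\|^2$, so (15) holds because $\hat\omega_u\in\Omega$.

For (16), we show that the first-order terms in $e_v$ from the actor and the critic cancel. Put $f=\phi^\top e_v$ and $\hat\mu=\mu_{\hat\omega_u}$. Since $p$ is affine in $\omega_v$, Lemma 1 gives
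$$\big\|p(\theta,\omega)-p(u,\hat\omega_u)-\hat{\mathbb E}[\hat\mu f\psi_u]\big\|\le C(\|x\|+\|e_\mu\|).$$
By (7),
$$\langle e,g(\theta,\omega)\rangle=\lambda e_\mu^\top\Sigma e_\mu+\langle e,\,g(\theta,\hat\omega_u)-g(u,\hat\omega_u)\rangle.$$
The $\mu$-block of the last inner product is at least $-C\|x\|\|e_\mu\|$. Its $v$-block equals $\hat{\mathbb E}[(1-\gamma)H(s_0)+\gamma\hat\mu H(s')]$, where $H(s)=f(s,\pi_\theta)-f(s,\pi_u)$. So the left side of (16) is at least
$$S+\lambda\eta\|e_\mu\|^2-C\|x\|\|e_\mu\|-C\|x\|^2\ \ge\ S-C\|x\|^2,$$
where
$$S=\hat{\mathbb E}\big[\hat\mu f\langle x,\psi_u\rangle+(1-\gamma)H(s_0)+\gamma\hat\mu H(s')\big].$$

The quantity $S$ is linear in $(Z_\theta,Z_u)$ with bounded coefficients, so replacing $\hat{\mathbb E}$ by $\bar{\mathbb E}$ changes it by at most $C\Delta$. Next replace $\hat\mu$ by $\mu_u^*$. By Lemma 2 and $|H|\le C\|x\|$, this changes it by at most
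$$C\|x\|(\Delta+\sqrt{\epsilon_0})\le C(\|x\|^2+\Delta+\epsilon_0).$$
By the flow identity (1) for $H$, the resulting expression is
$$\mathbb E_{s\sim d_u}\big[f(s,\pi_\theta)-f(s,\pi_u)-\langle\theta-u,\nabla_uf(s,\pi_u)\rangle\big].$$
This is a Taylor remainder, and by Lemma 1 its absolute value is at most $C\|x\|^2$. Thus $S\ge-C\|x\|^2-C\chi$, which proves (16).

**Case (b).** Let $\kappa=\min\{\lambda\eta/(8+\lambda^2),\ m/(4R_0)\}$. Since $\eta\le1$, we have $\kappa\le\frac14$.

Put $e'=\Pi\omega-\hat\omega_u$, so that $\|e'\|\le2R_0$. Then $\nabla W_u(e')=\Pi\omega-\omega'$, where
$$\omega'=\hat\omega_u+\kappa\,(A_ue'_\mu,\ A_u^\top e'_v).$$
This point is within $4\kappa R_0\le m$ of $\hat\omega_u$, so it lies in $\Omega$. Convexity and the variational inequality for $\Pi$ give (15):
$$W_u(e)-W_u(e')\ge\langle\Pi\omega-\omega',\ \omega-\Pi\omega\rangle\ge0.$$

Next, since $\|A_u\|\le2$ and $\|\Sigma\|\le1$,
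$$\begin{aligned}\langle\nabla W_u(e),G_ue\rangle&=\lambda e_\mu^\top\Sigma e_\mu-\kappa\|A_ue_\mu\|^2+\kappa\|A_u^\top e_v\|^2-\kappa\lambda\langle A_u^\top e_v,\Sigma e_\mu\rangle\\&\ge\big(\lambda\eta-4\kappa-\tfrac12\kappa\lambda^2\big)\|e_\mu\|^2+\tfrac12\kappa\sigma^2\|e_v\|^2\ \ge\ 2\nu\|e\|^2,\end{aligned}$$
where $\nu=\frac14\min\{\lambda\eta,\kappa\sigma^2\}$. Because $g(u,\omega)=G_ue$, Lemma 1 bounds the left side of (16) below by
$$2\nu\|e\|^2-C\|x\|(\|x\|+\|e\|)\ge\nu\|e\|^2-C\|x\|^2.\qquad\square$$

### C.2 Bounding the statistical error

**Lemma 5.** *With probability at least $1-\delta$,*
$$\Delta^2\le C\,\frac{d\log(3KNM)+\log(3/\delta)}{NM}.$$
*The bound improves to $\Delta^2=\mathcal O(\log(3/\delta)/(NM))$ in either of the following cases:*

*(i) $\mathcal S$ and $\mathcal A$ are finite.*

*(ii) The integrand in (4) and the coordinates of $\mu_\omega v_\omega\psi_\theta$, indexed by $(\theta,\omega)\in\mathbb R^d\times\Omega$, form permissible classes of finite pseudo-dimension.*

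*Proof.* Pair each transition with an initial state. Then $Z_\theta$ is an average of $T=NM$ independent arrays of norm at most $C$, and its mean is $\bar Z_\theta$.

We use the inequality of McDiarmid (1989) in the following form. If changing one of $T$ independent inputs changes a function by at most $a/T$, then the function exceeds its mean by more than $a\sqrt{t/(2T)}$ with probability at most $e^{-t}$.

For fixed $\theta$, a second-moment bound gives $\mathbb E\|Z_\theta-\bar Z_\theta\|\le C/\sqrt T$. Hence $\|Z_\theta-\bar Z_\theta\|\le C\sqrt{(1+t)/T}$ with probability at least $1-e^{-t}$. The ball $\Theta$ has a $(1/T)$-net of at most $(3KT)^d$ points. Take a union bound with $t=d\log(3KT)+\log(1/\delta)$, and extend from the net by Lemma 1. This proves the first bound.

In case (i), $\Delta$ is at most $C$ times the $\ell_1$ error of the empirical frequencies. These do not depend on $\theta$, so no net is needed.

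In case (ii), we use the maximal inequality of Pollard (1990, Sections 4 and 7). It applies to $T$ independent, not necessarily identically distributed, observations and a uniformly bounded permissible class of finite pseudo-dimension. It bounds the expected supremum of the deviation between the sample average and its mean by $\mathcal O(T^{-1/2})$.

With McDiarmid's inequality, the deviations for the classes in (ii) are therefore $\mathcal O(\sqrt{\log(3/\delta)/T})$, uniformly on $\mathbb R^d\times\Omega$, with probability at least $1-\delta$. These deviations are quadratic polynomials in $\omega$. Up to fixed nonzero factors, their coefficients are the entries of $Z_\theta-\bar Z_\theta$. Since $\Omega$ has nonempty interior, equivalence of norms on quadratic polynomials gives the same bound for $\Delta$. $\square$

## D Proof of Theorem 2

*Proof.* The softmax policy satisfies Assumption 3 with $C_\psi=\sqrt2$ and $L_\psi=1$. The weights $\omega$ supplied by Assumption 4 obey
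$$\eta\|\omega\|^2\le\hat{\mathbb E}[(v_\theta^*)^2+(\mu_\theta^*)^2]\le\Big(\frac{1+\lambda C_d}{1-\gamma}\Big)^2+C_d^2.$$
So a suitable constant $R_0$ in (8) gives $\epsilon_0=0$.

We now repeat the log-barrier argument of Agarwal et al. (2020). Let $\mathrm{Adv}_\theta(s,a)=Q_\theta(s,a)-Q_\theta(s,\pi_\theta)$. By (2),
$$\frac{\partial J_\tau}{\partial\theta_{s,a}}=d_\theta(s)\pi_\theta(a|s)\mathrm{Adv}_\theta(s,a)+\frac\tau{|\mathcal S|}\Big(\frac1{|\mathcal A|}-\pi_\theta(a|s)\Big).$$
Suppose $\|\nabla J_\tau(\theta)\|\le\tau/(|\mathcal S||\mathcal A|)$. Then $d_\theta(s)\mathrm{Adv}_\theta(s,a)\le\tau/|\mathcal S|$ for all $(s,a)$. The performance difference identity (Kakade and Langford, 2002) states that $J^*-J(\theta)=\mathbb E_{d_{\pi^*}}\mathrm{Adv}_\theta$. Since $d_\theta(s)\ge(1-\gamma)\rho(s)$, this gap is at most $\frac\tau{1-\gamma}\|d_{\pi^*}/\rho\|_\infty$.

The gap is always at most $1$, so for every $\theta$,
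$$J^*-J(\theta)\le\frac\tau{1-\gamma}\Big\|\frac{d_{\pi^*}}\rho\Big\|_\infty+\frac{|\mathcal S|^2|\mathcal A|^2}{\tau^2}\|\nabla J_\tau(\theta)\|^2.$$
Average this inequality over the iterates, and apply Theorem 1(a) with Lemma 5(i). Since $\epsilon_\lambda/\tau^2=2\tau C_d^2/(1-\gamma)^2$, the result is (13). $\square$
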